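# WHEN DOES STUDENTIZATION IMPROVE EVERY GAUSSIAN PROCESS FIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Studentization raises the expected log predictive density of the ordinary Gaussian process (GP) fit, but it can lower that of a robust or misspecified fit. We determine when it is guaranteed to help regardless of the fitting procedure. The clean responses are Gaussian, and the fit need only be equivariant under a change of units. With $n$ training responses and $p$ jointly predicted test responses, the answer is a square-root law. Studentization improves every fit that has the GP mean, whatever its covariance, if and only if $p\ge p_*(n)$. For $n\ge49$, the threshold $p_*(n)$ is $2\sqrt n$ rounded up or down. Multiplying the Student-t scale matrix by $(n-2)/n$ removes the threshold and gives the unique maximin correction. For fits whose mean has standardized squared error $B$, we prove finite-sample bounds with asymptotically exact constants. When $1\ll p\ll n$, these move the threshold to $p^2\sim n(4+B)$. Finally, when $p$ is proportional to $n$, we find the best limiting guarantee over all elliptical corrections. It is attained by a Student-t rule with explicit degrees of freedom, and it vanishes at $B=2p^2/(n+p)$.

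## 1 INTRODUCTION

A correction applied after fitting is most useful when its benefit does not depend on how the model was fitted. Studentization is a natural candidate: it replaces a Gaussian prediction by a Student-t prediction with the same mean, the same scale matrix, and $n$ degrees of freedom. For the ordinary GP fit, its benefit is classical (Aitchison, 1975). In practice, the kernel is learned, outliers are downweighted, and the fitted covariance is miscalibrated in unknown ways.

Anonymous (2026) studies Studentization after robust GP fitting. That paper computes the gain $\Delta_{n,p}$ for the ordinary fit and shows that a prescribed fraction survives sufficiently mild density power divergence (DPD) fitting. For a general fit, it bounds the possible loss but does not establish a gain. Its experiments show a pattern that these results leave unexplained. After very different robust fits, Studentization usually improves joint predictions and often worsens univariate ones.

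We ask for which $(n,p)$ Studentization improves *every* fit. Some restriction is needed, since no correction improves an oracle that knows the true variance scale. We exclude the oracle by requiring the fit to be equivariant under a change of units. Any procedure that standardizes its training responses has this property.

The standardized error of an equivariant fit is an affine image of a Student-t vector, and the affine map is independent of that vector (Lemma 1). The worst case over fitting procedures therefore becomes an optimization over affine maps. Our contributions are the following.

- Theorem 1 shows that, for fits with the GP mean, the worst-case gain changes sign at a single prediction dimension. It locates that dimension to within one of $2\sqrt n$.
- Theorem 2 shows that the covariance-matched Student-t improves all these fits for every $p\ge1$, and that it is the unique maximin correction.
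- Theorem 3 covers arbitrary fitted means with explicit finite-sample bounds, and shows that their constants are asymptotically exact.
- Theorem 4 gives the best limiting guarantee of any correction when $p$ is proportional to $n$, together with degrees of freedom that attain it.

## 2 Related work

**Equivariant prediction.** The Student-t density built from the sufficient statistics is the best equivariant predictor under Kullback–Leibler (KL) loss (Murray, 1977; Ng, 1980; Liang & Barron, 2004). Bolik & Hofmann (2024) treat GP regression with a fixed lengthscale. That predictor requires the true kernel and uncontaminated responses. The corrections studied here see only a fitted mean and covariance, and are compared with the Gaussian prediction from the same fit.

**Improving plug-in densities.** When the variance is known, plug-in Gaussian densities can be improved by a variance expansion whose admissible size depends on the risk of the mean estimator (Fourdrinier et al., 2011; L'Moudden & Marchand, 2018). In our setting the fitted covariance may already be too large, and the maximin rule leaves it unchanged. The closest results are Propositions 1 and 3 of Anonymous (2026). The first gives a negative lower bound on the gain for all fits, and the second identifies the optimal correction for the ordinary fit alone. We obtain positive lower bounds over all equivariant fits of a given mean accuracy, with matching upper bounds.

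**Maximin prediction.** The general link between maximin log score and KL projection is due to Csiszár (1975), Topsøe (1979), and Grünwald & Dawid (2004). Theorem 2 identifies this projection for the class of equivariant fits. Shah et al. (2014) parameterize Student-t processes by their covariance as a modeling convention. Bounding a Student-t log loss by a tangent line is also an established device (Fourdrinier et al., 2018). We choose the tangent so that the bound holds for all fitted covariances at once.

## 3 Preliminaries

### 3.1 GP responses

Let $n>2$ and $N=n+p$. The clean training responses $\mathbf y\in\mathbb R^n$ and test responses $\mathbf y_*\in\mathbb R^p$ are jointly Gaussian, with mean zero and positive definite covariance

$$\frac1{\tau_0}\begin{pmatrix}K_y&K_{X*}\\K_{X*}^\top&\widetilde K_{**}\end{pmatrix}.$$

Write $Q_{\mathbf y}=\mathbf y^\top K_y^{-1}\mathbf y$, $\mu^{(0)}=K_{X*}^\top K_y^{-1}\mathbf y$, and $V_*=\widetilde K_{**}-K_{X*}^\top K_y^{-1}K_{X*}$. We call $\mu^{(0)}$ the GP mean. The ordinary fit is $(\mu^{(0)},Q_{\mathbf y}V_*/n)$. Define

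$$w=\tau_0Q_{\mathbf y}\sim\chi^2_n,\qquad z=\sqrt{\tau_0}\,V_*^{-1/2}(\mathbf y_*-\mu^{(0)})\sim\mathcal N(0,I_p),\qquad u=z/\sqrt w. \tag{1}$$

The vector $z$ is independent of $\mathbf y$.

### 3.2 Student-t densities

Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$, and let $h_{\nu,m}(x)\propto(1+\|x\|^2/m)^{-(\nu+p)/2}$. At $r=\|x\|^2$, the log ratio $\log(h_{\nu,m}/\varphi)$ equals

$$\ell_{\nu,m}(r)=c_{\nu,m}+\frac r2-\frac{\nu+p}2\log\Big(1+\frac rm\Big),\qquad c_{\nu,m}=\log\frac{\Gamma((\nu+p)/2)}{\Gamma(\nu/2)}-\frac p2\log\frac m2. \tag{2}$$

This function is convex and bounded below. The vector $\sqrt m\,u$ has density $h_{n,m}$.

We write $h_{\rm St}=h_{n,n}$, which has identity scale matrix, and $h_{\rm cm}=h_{n,n-2}$, which has identity covariance. Their KL divergences from $\varphi$ are $\Delta_{n,p}$ and $D_{n,p}$, respectively. With $\psi$ the digamma function, taking expectations in (2) gives

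$$\begin{gathered}D_{n,p}=c_{n,n-2}+\frac p2-\frac N2\Big\{\psi\Big(\frac N2\Big)-\psi\Big(\frac n2\Big)\Big\}>0,\\ \Delta_{n,p}=D_{n,p}+p\delta_n,\qquad \delta_n=\frac1{n-2}-\frac12\log\frac n{n-2}\sim\frac1{n^2}.\end{gathered} \tag{3}$$

## 4 EQUIVARIANT FITS AND PREDICTIVE CORRECTIONS

### 4.1 Equivariant fits

A *fit* $F$ is a measurable map $(\mathbf y,\omega)\mapsto(\mu,\Sigma)$ with $\Sigma\succ0$, where $\omega$ is auxiliary randomness independent of $(\mathbf y,\mathbf y_*)$. It is *equivariant* if

$$\mu(c\mathbf y,\omega)=c\,\mu(\mathbf y,\omega),\qquad\Sigma(c\mathbf y,\omega)=c^2\,\Sigma(\mathbf y,\omega)\qquad\text{for all }c>0.$$

Any algorithm becomes equivariant if it is run on standardized responses and its output is converted back. It may learn its kernel, use a wrong kernel, or stop before convergence.

Contamination can be included in $F$ whenever it also commutes with a change of units. Examples are shifts proportional to the standard deviation of the training responses, at positions chosen randomly or by a scale-invariant adversary.

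We measure the error of the fitted mean by

$$B(F)=\tau_0\,\mathbb E\big\|V_*^{-1/2}(\mu-\mu^{(0)})\big\|^2.$$

Thus $B(F)/p$ is the relative excess mean squared prediction error in the true Mahalanobis metric. We assume nothing about the accuracy of $\Sigma$.

### 4.2 Corrections and guaranteed gain

A *correction* is a spherically symmetric density $h$ on $\mathbb R^p$. It replaces $\mathcal N(\mu,\Sigma)$ by the elliptical density $|\Sigma|^{-1/2}h(\Sigma^{-1/2}(\,\cdot-\mu))$. Its gain in expected joint predictive log likelihood (PLL), and its guaranteed gain, are

$$G(h;F)=\mathbb E\Big[\log\frac h\varphi\big(\Sigma^{-1/2}(\mathbf y_*-\mu)\big)\Big],\qquad \underline G(h,B)=\inf_{F\text{ equivariant},\ B(F)\le B}G(h;F).$$

An expectation with infinite negative part is taken to be $-\infty$. Studentization is the correction $h_{\rm St}$. The covariance-matched correction $h_{\rm cm}$ predicts with $\mathrm{St}_n(\mu,(n-2)\Sigma/n)$.

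## 5 GUARANTEED PREDICTIVE PERFORMANCE

We first reduce the problem to affine images of $u$. We then treat fits with the GP mean, followed by general fits.

### 5.1 Reduction

**Lemma 1 (Error of an equivariant fit).** *For every equivariant fit there is a random pair $(M,d)$, independent of $(z,w)$ and with $M\succ0$, such that*

$$r:=(\mathbf y_*-\mu)^\top\Sigma^{-1}(\mathbf y_*-\mu)=(u+d)^\top M(u+d),\qquad B(F)=n\,\mathbb E\|d\|^2.$$

*Every distribution of $(M,d)$ arises from some equivariant fit.*

In particular, $\underline G(h,B)$ does not depend on the kernel, the inputs, or $\tau_0$.

### 5.2 The threshold and the maximin correction

Let $\gamma_{n,p}=\underline G(h_{\rm St},0)$.

**Theorem 1 (Square-root threshold).** *The infimum $\gamma_{n,p}$ is attained by multiplying the covariance of the ordinary fit by a constant greater than one. The ratio $\gamma_{n,p}/p$ is strictly increasing in $p$, and there is an integer $p_*(n)$ such that $\gamma_{n,p}>0$ if and only if $p\ge p_*(n)$. With $x_0=2/n+2/(p+2)$,*

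$$0\le\gamma_{n,p}-\Big(D_{n,p}-\frac{np}{p+2}\,\delta_n\Big)\le\frac{8p}{3(p+2)^2(n-2)^2(1-x_0)}, \tag{4}$$

*where the upper bound requires $x_0<1$. Moreover,*

$$\gamma_{n,p}>0\ \text{ if }n\ge9,\ p\ge2\sqrt n,\qquad\qquad\gamma_{n,p}<0\ \text{ if }n\ge49,\ p\le2\sqrt n-1.$$

*Hence $p_*(n)\in\{\lfloor2\sqrt n\rfloor,\lceil2\sqrt n\rceil\}$ for all $n\ge49$.*

For fixed $p$, equation (4) gives $\gamma_{n,p}\sim-p/\{(p+2)n\}$. A miscalibrated covariance can therefore turn a gain of order $n^{-2}$ into a loss of order $n^{-1}$. Studentization both thickens the tails and inflates the covariance by $n/(n-2)$. The next result shows that the inflation causes the loss.

**Theorem 2 (Unique maximin correction).** *For all $n>2$ and $p\ge1$,*

$$\underline G(h_{\rm cm},0)=D_{n,p}>0,\qquad\underline G(h,0)\le D_{n,p}-D_{\rm KL}(h_{\rm cm}\,\|\,h)\quad\text{for every correction }h.$$

Covariance matching thus guarantees, for every fitted covariance, a gain within $p\delta_n$ of the gain that Studentization gives the ordinary fit. For fixed $p$, the guaranteed fraction $D_{n,p}/\Delta_{n,p}$ tends to $(p+2)/(p+6)$.

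### 5.3 Error in the fitted mean

Define

$$J(B)=\frac{p+2}{2(n-5)}\cdot\frac{NB}{NB+2n(p+2)}\ \le\ \frac{NB}{4n(n-5)}.$$

**Theorem 3 (Cost of mean error).** *For all $n\ge10$, $p\ge1$, and $B\ge0$,*

$$\underline G(h_{\rm cm},B)\ge D_{n,p}-J(B),\qquad\underline G(h_{\rm St},B)\ge D_{n,p}-n\delta_n-J(B). \tag{5}$$

*If $n,p\to\infty$ with $p=O(n)$ and $B=O(p)$, then*

$$\begin{aligned}\underline G(h_{\rm cm},B)&=D_{n,p}-(1+o(1))\,J(B),\\ \underline G(h_{\rm St},B)&=D_{n,p}-(1+o(1))\{n^{-1}+J(B)\}.\end{aligned} \tag{6}$$

**Corollary 1 (Threshold with mean error).** *Let $n,p\to\infty$ with $p=o(n)$, and let $B\ge0$ vary arbitrarily. Then $\underline G(h_{\rm St},B)$ is eventually positive if $\liminf p^2/\{n(4+B)\}>1$, and eventually negative if $\limsup p^2/\{n(4+B)\}<1$. The same holds for $h_{\rm cm}$ with $B$ in place of $4+B$.*

Other corrections tolerate more mean error. To describe the limit for all of them, set

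$$\rho(B)=\Big(\frac nN+\frac B{2p}\Big)^{-1}.$$

**Theorem 4 (Best guarantee of any correction).** *Let $n\to\infty$ with $p/n\to\kappa\in(0,\infty)$ and $B/n\to\lambda\in[0,\infty)$. Put $\bar\rho=\max\{1,\lim\rho(B)\}$. Then*

$$\sup_h\underline G(h,B)\longrightarrow\tfrac12(\bar\rho-1-\log\bar\rho). \tag{7}$$

*The limit is positive if and only if $\lambda<2\kappa^2/(1+\kappa)$. In that case it is attained by $h_{\nu,\nu-2}$ with $\nu=p/\{\rho(B)-1\}\ge n$.*

Under the least favorable fit, $r$ is approximately Gaussian with mean $p$ and variance $2p\bar\rho$. Estimating the scale raises this variance above the value $2p$ expected by the Gaussian predictor. A mean error lowers it, because the mean error contributes a nearly constant term to $r$. The two effects cancel at $B=2p^2/N$.

## 6 Discussion

We ran no new experiments. The empirical values below are those reported by Anonymous (2026).

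**Prediction dimension.** Table 4 of that paper gives the gain from Studentization after DPD fitting for 56 pairs $(n,p)$. All nine negative means have $p<2\sqrt n$. At $n=64$, the sign changes between $p=8$ and $p=16$, and Theorem 1 gives $p_*(64)=16$. The agreement is only suggestive: that fit has $B>0$, and its objective is not equivariant unless the responses are standardized.

**Pointwise prediction.** Mean pointwise PLL is governed by the case $p=1$. As the fitted variance grows, the gain tends to $c_{n,n}\sim-1/(4n)$ for Studentization and to $c_{n,n-2}\sim3/(4n)$ for covariance matching. The robust GP of Altamirano et al. (2024) gave very wide intervals under uniform contamination. Its reported pointwise changes on four datasets were $-0.97$, $-0.59$, $-0.38$, and $-0.99$, in $10^{-3}$ nats. The corresponding values of $-1/(4n)$ are $-0.93$, $-0.55$, $-0.36$, and $-0.90$. We expect covariance matching to reverse these signs.

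**Contamination pattern.** Contamination enters our guarantees only through $B(F)$. A robust fit therefore needs to protect only its mean for the guarantee to hold. For $p=n$ large, the two rules with $n$ degrees of freedom tolerate mean error up to $B\sim(1/\log2-1)n\approx0.44n$. The optimal degrees of freedom extend this to $B\sim n$.

## 7 Conclusion

Equivariance and a bound on the error of the fitted mean determine whether Studentization is guaranteed to help. The threshold is $p\approx2\sqrt n$ for the GP mean and rises with the mean error. Covariance matching removes the part of the threshold caused by miscalibration.

The analysis assumes Gaussian clean responses and concerns expected log score. For $B>0$, we identified the optimal correction only asymptotically, with $p$ proportional to $n$. Its finite-sample form remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

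## A TOOLS FOR THE PROOFS

### A.1 Chi-square and beta variables

The length and direction of a standard Gaussian vector are independent. If $X\sim\chi^2_j$ and $X'\sim\chi^2_k$ are independent, then $X/(X+X')\sim\mathrm{Beta}(j/2,k/2)$ is independent of $X+X'$.

Put $S=w+\|z\|^2$ and $b=\|z\|^2/S$. Then $b\sim\mathrm{Beta}(p/2,n/2)$ and $1-b=1/(1+\|u\|^2)$. Rotational symmetry and chi-square moments give

$$\begin{gathered}\mathbb E[uu^\top]=\frac{I_p}{n-2},\qquad\mathbb E[(1-b)uu^\top]=\frac{I_p}N,\qquad\mathbb E[1-b]=\frac nN,\\ \operatorname{Var}\|u\|^2=\frac{2p(N-2)}{(n-2)^2(n-4)}\quad(n>4).\end{gathered} \tag{8}$$

### A.2 The logarithmic remainder

Let $f(x)=x-\log(1+x)$ for $x>-1$. Then

$$f(x)=x^2\int_0^1\frac{t\,dt}{1+tx}\le\frac{x^2}2+\frac{|x|^3}{3(1+x)}. \tag{9}$$

For $x\ge0$, Jensen's inequality for the density $2t$ and Taylor's theorem give

$$\frac{3x^2}{6+4x}\le f(x)\le\frac{x^2}2-\frac{x^3}3+\frac{x^4}4. \tag{10}$$

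The series $\delta_n=\frac12\sum_{k\ge2}(1-1/k)(2/n)^k$ gives

$$n+\frac83\le n^3\delta_n\le n+\frac83+\frac8{n-2}. \tag{11}$$

### A.3 Digamma bounds

For $y>0$, let

$$q(y)=\frac y{1-e^{-y}}=1+\frac y2+\sum_{k\ge1}\frac{2y^2}{y^2+4\pi^2k^2}.$$

This function is strictly increasing, and $0\le1+y/2+y^2/12-q(y)\le y^4/720$. We use the classical representations

$$x\psi'(x)=\int_0^\infty q(t/x)e^{-t}\,dt,\qquad\log x-\psi(x)=\int_0^\infty\frac{q(y)-1}ye^{-xy}\,dy.$$

They show that $x\psi'(x)$ is strictly decreasing and that

$$0\le1+\frac1{2x}+\frac1{6x^2}-x\psi'(x)\le\frac1{30x^4},\qquad0\le\psi(x)-\log x+\frac1{2x}+\frac1{12x^2}\le\frac1{120x^4}.$$

Equation (3) defines $D_{n,p}$ for real $p\ge0$. Differentiating in $p$ gives

$$D_{n,p}=\int_{n/2}^{N/2}\big\{\psi(n/2)-\log(n/2-1)+1-x\psi'(x)\big\}\,dx.$$

The integrand is strictly increasing, so $D_{n,p}/p$ is strictly increasing in $p$. Inserting the two bounds gives

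$$D_{n,p}=\tfrac12f(p/n)+\tfrac p2f(-2/n)-\frac p{2n^2}+\frac{p^2}{3n^2N}+\epsilon,\qquad0\le\epsilon\le\frac p{3n^4}.$$

Since $1+\frac4{3n}\le\frac{n^2}2f(-2/n)\le1+\frac4{3(n-2)}$, we obtain

$$D_{n,p}=\tfrac12f(p/n)+\frac{p\,\eta}{n^2},\qquad\frac12+\frac4{3n}\le\eta\le\frac12+\frac p{3N}+\frac3{2n}, \tag{12}$$

where the upper bound on $\eta$ is asserted for $n\ge49$.

### A.4 Lower semicontinuity

KL divergence is jointly lower semicontinuous under weak convergence (Dupuis & Ellis, 1997, Lemma 1.4.3). Consequently, if $(U_n,Z_n)$ converges in distribution to $(U,Z)$, then mutual information satisfies $\liminf I(U_n;Z_n)\ge I(U;Z)$.

## B Proof of Lemma 1

Set $M=Q_{\mathbf y}V_*^{1/2}\Sigma^{-1}V_*^{1/2}$ and $d=(Q_{\mathbf y}V_*)^{-1/2}(\mu^{(0)}-\mu)$. By (1), $\mathbf y_*-\mu=(Q_{\mathbf y}V_*)^{1/2}(u+d)$, which gives the formula for $r$.

Equivariance makes $(M,d)$ a function of $(\mathbf y/\sqrt{Q_{\mathbf y}},\omega)$. This pair is independent of $(z,w)$ by Appendix A.1. Hence $B(F)=\mathbb E[w\|d\|^2]=n\,\mathbb E\|d\|^2$.

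Conversely, let $\omega=(M,d)$ have any prescribed law, and solve the two defining equations for $(\mu,\Sigma)$. The resulting fit is equivariant. □

## C Proof of Theorem 1

### C.1 Proof sketch

Convexity reduces the worst covariance to a multiple of the ordinary one. The gain per response then becomes the expectation of an increasing convex function of a beta variable. Monotonicity gives a single threshold, and Jensen's inequality with a bound on its gap locates it.

### C.2 Reduction and monotonicity

If $B(F)=0$, then $d=0$ almost surely. The map $M\mapsto\mathbb E\,\ell_{n,n}(u^\top Mu)$ is convex and invariant under orthogonal conjugation. Averaging over the orthogonal group therefore shows that it suffices to minimize over $M=n(1-x)I_p$ with $x<1$. Denote the corresponding gain by $g(x)$.

Using $1+(1-x)\|u\|^2=(1+\|u\|^2)(1-xb)$ and (8), we find

$$g(x)=\Delta_{n,p}-\frac{xp}{n-2}+\frac N2\,\mathbb Ef(-xb).$$

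Let $\tilde b\sim\mathrm{Beta}(p/2+1,n/2)$. Its density is that of $b$ multiplied by $Nb/p$, so

$$\frac{g(x)}p=\frac{D_{n,p}}p+\delta_n-\frac x{n-2}+\frac12\,\mathbb Ek_x(\tilde b),\qquad k_x(b)=\frac{f(-xb)}b=\int_0^x\frac{tb}{1-tb}\,dt. \tag{13}$$

We use (13) to define $g$ and its infimum $\gamma_{n,p}$ for real $p>0$. The function $g/p$ is convex. Its derivative is $-1/(n-2)$ at $0$ and tends to $p/\{2(n-2)\}$ at $1$. The minimum is therefore attained in $(0,1)$, which corresponds to an inflated covariance.

For $x\in(0,1)$, the function $k_x$ is increasing, and $\tilde b$ is stochastically increasing in $p$. Since $D_{n,p}/p$ is strictly increasing, so is $\gamma_{n,p}/p$.

### C.3 Proof of equation (4)

Write $\bar b=\mathbb E\tilde b=(p+2)/(N+2)$. For $x\in(0,1)$, the function $k_x$ is convex, so

$$\frac{g(x)}p\ge\frac{D_{n,p}}p+\delta_n+\frac1{2\bar b}\Big\{f(-x\bar b)-\frac{2x\bar b}{n-2}\Big\}.$$

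The expression in braces is at least $-2\delta_n$, with equality when $x\bar b=2/n$, that is, when $x=x_0$. Since $1/\bar b-1=n/(p+2)$, this proves the lower bound. It also shows that $p_*(n)$ is finite, because $D_{n,p}\to\infty$ as $p\to\infty$.

Now suppose $x_0<1$ and take $x=x_0$. We bound the gap in Jensen's inequality through the identity

$$\frac1{1-tb}=\frac1{1-t\bar b}+\frac{t(b-\bar b)}{(1-t\bar b)^2}+\frac{t^2(b-\bar b)^2}{(1-t\bar b)^2(1-tb)}.$$

Taking expectations and integrating over $t\in[0,x_0]$ gives

$$\mathbb Ek_{x_0}(\tilde b)-k_{x_0}(\bar b)\le\frac{x_0^3\operatorname{Var}\tilde b}{3(1-2/n)^2(1-x_0)}.$$

Here $\operatorname{Var}\tilde b=2\bar b(1-\bar b)/(N+4)$, so $x_0^3\operatorname{Var}\tilde b\le16/\{n^2(p+2)^2\}$. Multiplying by $p/2$ proves the upper bound.

### C.4 Location of the threshold

Put $s=\sqrt n$ and $H=(p+2)n^2\gamma_{n,p}/p$.

Suppose $s\ge3$ and $p\ge2s$. By (10),

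$$\frac{n^2}{2p}f(p/n)\ge\frac p{4+8p/(3n)}\ge\frac{3s^2}{6s+8}=\frac s2-\frac23+\frac8{9s+12}.$$

Equations (4), (11), and (12) then give

$$\begin{aligned}H&\ge(2s+2)\Big(\frac s2-\frac16+\frac8{9s+12}+\frac4{3s^2}\Big)-n-\frac83-\frac87\\&\ge\Big(\frac{2s}3+\frac8{3s}-\frac83\Big)+\frac{16(s+1)}{9s+12}-\frac13-\frac87\ \ge\ \frac85-\frac13-\frac87>0.\end{aligned}$$

Suppose instead that $s\ge7$. By monotonicity, it suffices to treat the real value $p=2s-1$, for which $p(p+2)=4n-1$. By (10),

$$(p+2)\frac{n^2}{2p}f(p/n)\le(4n-1)\Big(\frac14-\frac p{6n}+\frac{p^2}{8n^2}\Big)\le n-\frac14-\frac{2p}3+\frac{p^2}{2n}+\frac p{6n}.$$

The last two terms sum to at most $2$, so the right side is at most $n-4s/3+29/12$. Next, (12) gives

$$(p+2)\eta\le s+\frac12+\frac43+\frac{3(2s+1)}{2s^2}\le s+\frac{11}6+0.46.$$

Finally, $x_0\le2/49+2/15$. The right side of (4) therefore contributes at most $8(49/47)^2/\{45(1-x_0)\}<0.24$ to $H$. Combining these bounds with (11),

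$$H\le-\frac s3+\frac{29}{12}+\frac{11}6-\frac83+0.70\le-0.05<0.\qquad\square$$

## D Proof of Theorem 2

### D.1 Proof sketch

We bound $\ell_{\nu,m}$ below by a tangent line whose slope depends on $u$. A moment condition on the slope removes $M$ from the bound. A single fit then gives the matching upper bound for all corrections.

### D.2 Proof

Define

$$e_{\nu,m}=c_{\nu,m}+\frac{\nu+p}2\log\frac m{\nu+p}+\frac{\nu+p-m}2.$$

**Lemma 2 (Tangent bound).** *Fix $d$. Let $W=W(u)>0$ be bounded, with $\mathbb E|\log W|<\infty$ and*

$$\mathbb E\big[(1-W)(u+d)(u+d)^\top\big]\succeq0. \tag{14}$$

*Then, for every fixed $M\succ0$ and $r=(u+d)^\top M(u+d)$,*

$$\mathbb E\,\ell_{\nu,m}(r)\ge e_{\nu,m}+\frac{\nu+p}2\,\mathbb E\log W-\frac m2\,\mathbb E[W-1].$$

*Proof.* Apply $\log y\le y-1$ at $y=W(m+r)/(\nu+p)$. This gives

$$\ell_{\nu,m}(r)\ge e_{\nu,m}+\frac{\nu+p}2\log W-\frac m2(W-1)+\frac12(1-W)r.$$

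The last term has nonnegative expectation by (14). □

Take $d=0$, $(\nu,m)=(n,n-2)$, and

$$W_0=\frac{N(1-b)}{n-2}.$$

By (8), the matrix in (14) is zero. When $M=(n-2)I_p$, we have $y=1$ in the proof of Lemma 2, so the bound is an equality. The gain at this $M$ is $D_{n,p}$. Therefore

$$D_{n,p}=e_{n,n-2}+\frac N2\,\mathbb E\log W_0-1, \tag{15}$$

and every other $M$ gives at least this gain. Averaging over $M$ proves $\underline G(h_{\rm cm},0)=D_{n,p}$.

The fit $F^\circ=(\mu^{(0)},Q_{\mathbf y}V_*/(n-2))$ has standardized error with density $h_{\rm cm}$. Hence $G(h;F^\circ)=D_{n,p}-D_{\rm KL}(h_{\rm cm}\|h)$ for every $h$. □

## E Proof of Theorem 3 and Corollary 1

### E.1 Proof sketch

When $d\ne0$, the weight $W_0$ violates (14) in the direction of $d$. We shrink it toward one and multiply it by a bounded factor that repairs this direction. For the upper bound, we evaluate a fit that treats the direction of $d$ differently from its orthogonal complement.

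### E.2 Lower bound

Condition on $(M,d)$, rotate so that $d$ is a nonnegative multiple of the first coordinate vector, and put $L=n\|d\|^2$. Choose $\alpha\in[0,1]$ with $\alpha\|d\|\le1/\sqrt2$, and set

$$W=\overline W(1-\theta\zeta),\qquad\overline W=1-\alpha+\alpha W_0,\qquad\zeta=\frac{u_1}{1+u_1^2},\qquad\theta=\alpha\|d\|\,\frac{n+1}{n-2}.$$

For $n\ge10$ we have $\theta\le1$. Since $|\zeta|\le1/2$, the weight $W$ is positive and bounded. Since $\zeta$ is odd, $\mathbb E[W-1]=2\alpha/(n-2)$.

**The moment condition.** Let $b_1=\zeta u_1=z_1^2/(w+z_1^2)\sim\mathrm{Beta}(1/2,n/2)$. We have $1-b=(1-b_1)(w+z_1^2)/S$, and the factor $(w+z_1^2)/S$ is independent of $b_1$. Hence

$$\mathbb Eb_1=\frac1{n+1},\qquad\mathbb E[W_0b_1]=\frac n{(n-2)(n+3)}\ge\frac1{n+1}.$$

By (8) and symmetry, every entry of the matrix in (14) vanishes except possibly the $(1,1)$ entry. That entry is

$$-\frac{2\alpha\|d\|^2}{n-2}+2\theta\|d\|\,\mathbb E[\overline Wb_1]\ge0.$$

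**The radial factor.** Write $\overline W=W_0\{1+(1-\alpha)\xi\}$ with $\xi=1/W_0-1$. Equation (8) gives

$$\mathbb E\xi=-\frac2N,\qquad\mathbb E\xi^2=\frac4{N^2}+\frac{2p(N-2)}{N^2(n-4)},\qquad\mathbb E\frac{\xi^2}{1+\xi}=\frac{2(p+2)}{N(n-2)}.$$

The last two quantities are at most $2(p+2)/\{N(n-4)\}$. By convexity in $t$, the same bound holds for $\mathbb E[\xi^2/(1+t\xi)]$ for all $t\in[0,1]$. The integral in (9) then gives

$$\mathbb Ef((1-\alpha)\xi)\le\frac{(1-\alpha)^2(p+2)}{N(n-4)}.$$

Together with (15), this yields

$$\frac N2\,\mathbb E\log\overline W\ge D_{n,p}-e_{n,n-2}+\alpha-\frac{(1-\alpha)^2(p+2)}{2(n-4)}.$$

**The directional factor.** We have $\zeta^2=b_1(1-b_1)$, and hence $1-\theta^2\zeta^2\ge1-b_1$. Symmetry and $\log(1-y)\ge-y/(1-y)$ give

$$\mathbb E\log(1-\theta\zeta)=\tfrac12\,\mathbb E\log(1-\theta^2\zeta^2)\ge-\frac{\theta^2}2\,\mathbb Eb_1\ge-\frac{\alpha^2L}{2n(n-5)}.$$

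The last step uses $(n+1)(n-5)\le(n-2)^2$.

**Combining the factors.** Lemma 2 now gives, for all $\nu$ and $m$,

$$\begin{gathered}\mathbb E\,\ell_{\nu,m}(r)\ge e_{\nu,m}+\frac{\nu+p}N\big\{D_{n,p}-e_{n,n-2}+\alpha-C(\alpha,L)\big\}-\frac{m\alpha}{n-2},\\ C(\alpha,L)=\frac1{n-5}\Big\{\frac{(1-\alpha)^2(p+2)}2+\frac{\alpha^2NL}{4n}\Big\}.\end{gathered} \tag{16}$$

Take $\alpha=\alpha_L:=2n(p+2)/\{2n(p+2)+NL\}$. The arithmetic–geometric mean inequality gives $\alpha_L\|d\|\le\sqrt{(p+2)/(2N)}\le1/\sqrt2$, so this choice is allowed. It gives $C(\alpha_L,L)=J(L)$.

For $h_{\rm cm}$, the right side of (16) is $D_{n,p}-J(L)$. For $h_{\rm St}$, it has the additional term

$$e_{n,n}-e_{n,n-2}-\frac{2\alpha}{n-2}=\frac n2\log\frac n{n-2}-1-\frac{2\alpha}{n-2}\ge-n\delta_n.$$

The function $J$ is concave and increasing, and $\mathbb EL\le B$. Averaging over $(M,d)$ proves (5).

### E.3 A least favorable fit

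For $L\ge0$, write $\rho=\rho(L)$. Let $F_{L,m}$ be the fit given by Lemma 1 for the constant pair

$$M=mA,\qquad A=\rho\,\operatorname{diag}\Big(\frac12,\frac nN,\dots,\frac nN\Big),\qquad d=(\sqrt{L/n},0,\dots,0)^\top. \tag{17}$$

Then $B(F_{L,m})=L$. Put $a=d^\top Ad=\rho L/(2n)$ and $a_1=\rho(1/2-n/N)$. The definition of $\rho$ gives $an/p+\rho n/N=1$, so $\operatorname{Tr}A-p=a_1-an$.

Define $Y$ by $1+Y=(1+r/m)/(1+\|u\|^2)$. Subtract $\ell_{n,m}(m\|u\|^2)$ from $\ell_{n,m}(r)$, write $\log(1+Y)=Y-f(Y)$, and take expectations using (8). This gives

$$\begin{aligned}G(h_{\rm cm};F_{L,n-2})&=D_{n,p}-a+\frac N2\,\mathbb Ef(Y),\\ G(h_{\rm St};F_{L,n})&=D_{n,p}+p\delta_n+\frac{a_1-an}{n-2}+\frac N2\,\mathbb Ef(Y).\end{aligned} \tag{18}$$

Expanding the quadratic form gives

$$Y=-\frac{aN}p\Big(b-\frac pN\Big)+\rho\|d\|\frac{\sqrt w\,z_1}S+a_1\frac{z_1^2}S=:Y_1+Y_2+Y_3.$$

The first two terms are uncorrelated, and

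$$\mathbb EY_1^2+\mathbb EY_2^2=\frac{2na^2}{p(N+2)}+\frac{2na\rho}{N(N+2)}=\frac{2a}{N+2}.$$

Now let $n,p,L\to\infty$ with $p=O(n)$ and $L=O(p)$. Then $\rho\asymp1$, $a\asymp L/n$, and $a_1=O(1)$. The $L^4$ norm of $Y_3$ is $O(1/N)=o(\sqrt{a/N})$. The $L^4$ norms of $Y_1$ and $Y_2$ are bounded by constant multiples of their $L^2$ norms. Indeed, the kurtosis of $b$ is at most $3+12/p+12/n$, and $\mathbb E[w^2z_1^4/S^4]\le3n(n+2)/N^4$. Thus

$$\mathbb EY^2\sim2a/N,\qquad\mathbb E|Y|^3=o(a/N).$$

Also, $1+\|u\|^2\le1+2\|d\|^2+2\|u+d\|^2$. Since $\|d\|$ and $A^{-1}$ are bounded, $1+Y$ is bounded away from zero. Equation (9) therefore gives $\frac N2\mathbb Ef(Y)\le(1+o(1))a/2$.

Finally, $p\delta_n+1/n=o(a)$ and $a/2\sim J(L)$. Both gains in (18) are consequently at most

$$D_{n,p}-(1+o(1))\,J(L). \tag{19}$$

### E.4 Sharpness and the threshold

By passing to subsequences, it suffices to prove (6) when $B\to\infty$ and when $B$ is bounded.

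If $B\to\infty$, use (19) with $L=B$, and note that $1/n=o(J(B))$.

If $B$ is bounded, put $L=\sqrt p$ and use $F_{L,m}$ with probability $B/L\to0$. With the remaining probability, use the least favorable fit with zero mean error. Its gain is $D_{n,p}$ for $h_{\rm cm}$, and it is $D_{n,p}-(1+o(1))/n$ for $h_{\rm St}$ by (4). The randomized fit has mean error $B$, and $(B/L)J(L)=(1+o(1))J(B)$.

In both cases the upper bound matches (5), which proves (6).

For the corollary, (12) gives $D_{n,p}\sim p^2/(4n^2)$. When $B=o(p)$, we also have $J(B)=(1+o(1))B/(4n)$. The hypothesis of the positive statement forces $B=O(p^2/n)=o(p)$, so (6) applies. For the negative statement, replace $B$ by $\min\{B,2p^2/n\}$. This preserves the hypothesis and can only increase $\underline G$, and (6) applies again. □

## F Proof of Theorem 4

### F.1 Proof sketch

The lower bound follows from (16) with general degrees of freedom. For the upper bound, no correction can gain more than the KL divergence of $r$ from a chi-square variable. We bound this divergence for the fit (17).

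### F.2 Lower bound

If $\bar\rho=1$, take $h=\varphi$. Otherwise, let $\nu=p/\{\rho(B)-1\}$ and $m=\nu-2$. For large $n$ we have $n\le\nu=O(n)$, because $\rho(B)\le N/n$ and $\rho(B)\to\bar\rho>1$. Stirling's formula and (12) give

$$e_{\nu,\nu-2}=-\tfrac12\log(1+p/\nu)+o(1)=-\tfrac12\log\bar\rho+o(1),\qquad D_{n,p}-e_{n,n-2}=\frac p{2n}+o(1).$$

In (16), take

$$\alpha=\frac{n\rho(L)}{\nu+p}=\frac N{\nu+p}\cdot\frac{2np}{2np+NL}\le\alpha_L.$$

Since $\alpha\le1$ and $\alpha^2L/n\le1/2$, the following holds uniformly in $M$ and $L$:

$$\begin{aligned}\mathbb E\,\ell_{\nu,\nu-2}(r)&\ge-\tfrac12\log\bar\rho+\frac{\alpha p}n-\frac{\nu+p}N\cdot\frac{\alpha^2(2np+NL)}{4n^2}+o(1)\\&=-\tfrac12\log\bar\rho+\frac{p\,\rho(L)}{2(\nu+p)}+o(1).\end{aligned}$$

The function $\rho$ is convex and decreasing, so $\mathbb E\rho(L)\ge\rho(B)$. Since $p\rho(B)/(\nu+p)=\rho(B)-1$, averaging over $(M,d)$ gives the lower bound in (7).

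### F.3 Upper bound

Take $L=\min\{B,2p^2/N\}$, so that $\rho=\rho(L)\to\bar\rho$, and consider the fit $F_{L,n}$. For any correction, $h/\varphi$ is a function of $r$ with mean one under $\chi^2_p$. Nonnegativity of KL divergence therefore gives

$$\sup_h\underline G(h,B)\le D_{\rm KL}\big(\operatorname{Law}(r)\,\|\,\chi^2_p\big). \tag{20}$$

Let $X=\sum_{j\ge2}z_j^2$. Since $\rho L/2+\rho np/N=p$,

$$r-p=\rho\sqrt{\frac{nL}w}\,z_1+\frac{\rho n}{2w}z_1^2+\frac{\rho n}N\Big\{\frac nw(X-p)+p\Big(\frac nw-1\Big)\Big\}.$$

Set $U_n=(r-p)/\sqrt{2p}$ and $\lambda'=\lim L/n$. By the central limit theorem, $(U_n,z_1,(w-n)/\sqrt{2n})$ converges in distribution to $(U,Z_1,Z_2)$, where

$$U=\bar\rho\Big\{\sqrt{\frac{\lambda'}{2\kappa}}\,Z_1-\frac{\sqrt\kappa}{1+\kappa}Z_2+\frac1{1+\kappa}Z_3\Big\}\sim\mathcal N(0,\bar\rho)$$

and $Z_1,Z_2,Z_3$ are independent standard Gaussian variables. Chi-square moments show that $\mathbb EU_n^6$ is bounded for large $n$. So is $\mathbb E(p/r)^2$, because $r\ge\rho n^2X/(Nw)$.

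The divergence in (20) is the cross entropy of $U_n$ relative to the standardized chi-square law, minus the differential entropy $\mathcal H(U_n)$. We bound the two terms separately.

**Cross entropy.** Put $v=r/p-1=U_n\sqrt{2/p}$. By Stirling's formula, the negative log density of $(\chi^2_p-p)/\sqrt{2p}$ at $U_n$ is

$$\tfrac12\log(2\pi)+\tfrac p2f(v)+\log(1+v)+o(1),$$

where the $o(1)$ term is deterministic. We have $\mathbb E\log(1+v)\le\mathbb Ev\to0$. By (9) and the Cauchy–Schwarz inequality,

$$\tfrac p2\,\mathbb Ef(v)\le\tfrac12\,\mathbb EU_n^2+O(p^{-1/2})\longrightarrow\bar\rho/2.$$

The cross entropy is therefore at most $\frac12\log(2\pi)+\bar\rho/2+o(1)$.

**Entropy.** Given $(z_1,w)$, the variable $U_n$ is affine in $X\sim\chi^2_{p-1}$, whose entropy is $\frac12\log(4\pi ep)+o(1)$. Hence

$$\mathcal H(U_n\mid z_1,w)\longrightarrow\log\frac{\bar\rho}{1+\kappa}+\tfrac12\log(2\pi e)=\mathcal H(U\mid Z_1,Z_2).$$

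Add $I(U_n;z_1,w)$ to the left side and apply Appendix A.4. This gives $\liminf\mathcal H(U_n)\ge\mathcal H(U)=\frac12\log(2\pi e\bar\rho)$.

Subtracting the two bounds shows that the right side of (20) has limit superior at most $\frac12(\bar\rho-1-\log\bar\rho)$. This proves (7). Finally, $\lim\rho(B)>1$ is equivalent to $\lambda<2\kappa^2/(1+\kappa)$. □
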